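# Causal Representation Learning from General Environments: A Short Proof via Leading Taylor Terms

Claude

*Autonomous unpublished manuscript*

## Abstract

Ng et al. (2025) showed that sufficiently varied environments identify a latent Gaussian additive or heteroscedastic noise model under nonparametric mixing. The latent directed acyclic graph (DAG) is recovered exactly, and each latent variable is recovered up to its surrounding parents. We give a short, self-contained proof. The sufficient change condition lets us combine the log densities of the environments into a function whose Taylor expansion begins with a single prescribed monomial. The mixing acts on this leading term by a linear substitution, so no higher-order chain rule is needed. It follows that each family, consisting of a node and its parents, is recovered as a block, and the theorem is obtained by intersecting families. The proof uses no earlier identifiability result and only one derivative of the mixing function.

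## 1 Introduction

Causal representation learning (CRL) asks when hidden causal variables, and the graph that relates them, can be reconstructed from measurements that mix them (Schölkopf et al., 2021). One source of information is a collection of environments in which the causal mechanisms change while the mixing stays fixed. For nonparametric mixing and changes with unknown targets, Zhang et al. (2024) identified the latent Markov network. Ng et al. (2025) identified the latent DAG itself, for additive noise models (ANMs) and heteroscedastic noise models (HNMs) with Gaussian noise.

The proof of Ng et al. differentiates the change-of-variables formula three times and then separates the resulting terms by linear independence. At each stage of an induction it invokes the theory of Zhang et al. to recover a Markov network and to confine the mixing to "intimate neighbors". A final case analysis converts these sets into surrounding parents.

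We simplify this in two ways. First, we use linear independence *before* changing coordinates. It yields combinations of log densities that look like $h_ih_j$ or $h_i^3$ near a given point, and transforming them amounts to multiplying linear forms (Lemma 2). Second, our induction tracks families of variables (Proposition 1), which removes intimate neighbors from the argument. We keep the removal of one sink at a time, since it is built into the algorithm that the theorem concerns. Table 1 compares the proofs, and Appendix A credits the ideas we borrow.

**Table 1:** Ingredients of the two proofs.

| Task | Ng et al. (2025) | This paper |
|---|---|---|
| Matching sinks | Third-order chain rule with seven groups of terms | One coefficient of the cube of a linear form |
| Matching Markov networks | Theorem 2 of Zhang et al. | One coefficient of a product of linear forms, and an edge count |
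| Confining the mixing | Proposition 4 of Zhang et al. and its proof | The same coefficient, applied at the sink |
| Inverting the Jacobian | Cayley–Hamilton theorem | Block triangular form |
| Obtaining surrounding parents | Four cases on intimate neighbors | Intersection of families |

## 2 Problem Setting

**Setup.** A *model* has a DAG $\mathcal G$ on $[n]=\{1,\dots,n\}$, $n\ge2$. In environment $u\in[m]$ it generates

$$X=g(Z),\qquad Z_i=f_i^{(u)}(Z_{\mathrm{pa}(i)})+\sigma_i^{(u)}(Z_{\mathrm{pa}(i)})\,\epsilon_i,\quad i\in[n]. \tag{1}$$

The $\epsilon_i$ are independent standard Gaussians, and the functions $f_i^{(u)}$ and $\sigma_i^{(u)}>0$ are three times differentiable. The map $g$ is a $\mathcal C^1$-diffeomorphism from $\mathbb R^n$ onto its image in $\mathbb R^d$. In general (1) is an HNM. It is an ANM when every $\sigma_i^{(u)}$ is constant.

**Faithfulness.** We require that a model have *no idle edges*: if $j\to i$, then $f_i^{(u)}$ or $\sigma_i^{(u)}$ depends on $z_j$ for some $u$. This follows from faithfulness, which Ng et al. use for both the true and the estimated DAG, because an idle edge would make $Z_i$ and $Z_j$ independent given the other parents of $i$. We need nothing else from faithfulness.

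**Observational equivalence.** Hats mark the objects of an estimated model. It is *observationally equivalent* to the true model if it gives $X$ the same range and the same law in every environment. In that case $\hat Z=\hat g^{-1}(X)$ has the estimated latent law, and

$$Z=v(\hat Z),\qquad v=g^{-1}\circ\hat g,$$

where $v$ is a $\mathcal C^1$-diffeomorphism of $\mathbb R^n$ that does not depend on $u$.

**Notations.** A set $A\subseteq[n]$ is *ancestral* if it contains the parents of all its members. For such a set, $\mathcal G_A$ is the induced DAG and $p_A^{(u)}$ is the density of $Z_A$. The *Markov network* $\mathcal M_A$ joins distinct $i,j\in A$ when $\partial_i\partial_j\log p_A^{(u)}\not\equiv0$ for some $u$. Equivalently, $Z_i$ and $Z_j$ are dependent given the rest of $Z_A$ in some environment (Lin, 1997). We write $|\mathcal M_A|$ for its number of edges, and $i\simeq j$ when $i$ and $j$ are adjacent in it *or equal*. The subscript $k$ on $\mathcal G$, $\mathcal M$ and $p$ abbreviates $[k]$.

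The *family* of node $i$ is $F_i=\{i\}\cup\mathrm{pa}(i)$. Its *surrounding parents* are

$$\mathrm{sur}(i)=\{j\in\mathrm{pa}(i): j\in\mathrm{pa}(c)\text{ for every child }c\text{ of }i\}.$$

## 3 CRL with Latent Additive Noise Models

Section 3.1 records which derivatives vanish at a sink. Section 3.2 turns sufficient changes into two rules for the Jacobian of $v$, and Section 3.3 states the identifiability result.

### 3.1 Derivatives of Sink Nodes

The log density is quadratic in the coordinate of a sink. This has the following consequences, proved in Appendix B.1.

**Lemma 1.** *In any model (1), let $A$ be ancestral and let $s$ be a sink of $\mathcal G_A$.*

*(a) The neighbors of $s$ in $\mathcal M_A$ are its parents. In particular, distinct sinks are not adjacent.*

*(b) $\partial_s^3\log p_A^{(u)}\equiv0$.*

*(c) In an ANM, $\partial_s^2\partial_j\log p_A^{(u)}\equiv0$ for every $j\in A$.*

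### 3.2 Leading Taylor Terms

For an ancestral set $A$ of the true model, let $w_A(z,u)$ list the following derivatives of $\log p_A^{(u)}$ at $z$, each once:

- $\partial_i$ for all $i$, and $\partial_i\partial_j$ for all $i\simeq j$;
- $\partial_i^3$ for each non-sink $i$;
- $\partial_i^2\partial_j$ for each non-sink $i$ and each neighbor $j$ of $i$;
- $\partial_i\partial_j\partial_l$ for each triangle $\{i,j,l\}$.

Sinks refer to $\mathcal G_A$, and neighbors and triangles refer to $\mathcal M_A$.

**Assumption 1 (Sufficient changes).** For every ancestral $A$ and every $z\in\mathbb R^A$, the differences $w_A(z,u)-w_A(z,u')$ span $\mathbb R^L$, where $L$ is the length of $w_A$.

This is Assumption 2 of Ng et al.; we comment on its indexing at the end of Section 3.3. It is used only to prove the next lemma.

**Lemma 2 (Rules for the Jacobian).** *Suppose that the true model is an ANM satisfying Assumption 1. Suppose also that $[k]$ is ancestral in both DAGs and that $Z_{[k]}=v_k(\hat Z_{[k]})$ for a $\mathcal C^1$-diffeomorphism $v_k$ of $\mathbb R^k$. Then at every point $J=Dv_k$ satisfies:*

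*(a) If $i\simeq j$ in $\mathcal M_k$ and $J_{ia}J_{jb}\ne0$, then $a\simeq b$ in $\hat{\mathcal M}_k$.*

*(b) If $l$ is a sink of $\hat{\mathcal G}_k$ and $J_{il}\ne0$, then $i$ is a sink of $\mathcal G_k$.*

The proof is in Appendix B.2. For (b), the idea is that a non-sink $i$ provides a combination of log densities with leading term $h_i^3$. In the estimated coordinates this becomes $(\sum_aJ_{ia}h_a)^3$, which cannot contain the cube of a sink coordinate.

### 3.3 Identifiability Theory

We restate the algorithm of Ng et al., indexing their iteration $t$ by $k=n+1-t$.

> **Algorithm 1.** For $k=n,n-1,\dots,2$, perform round $k$:
>
> 1. Choose an observationally equivalent model that minimizes $|\hat{\mathcal M}_k|$, subject to two constraints for each $j>k$:
>    - (i) the edges into and out of $j$ are those of the previous round;
>    - (ii) $\hat{\mathcal M}_j$ is a subgraph of its counterpart in the previous round.
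> 2. Swap the label $k$ with the label of a sink of $\hat{\mathcal G}_k$.
>
> Return $\hat{\mathcal G}$ and $\hat Z$ from the last round.

The search is over models of the same type as the true one, here ANMs. It may be restricted further, for example to faithful models, as long as the class is closed under relabeling and contains the true model.

**Theorem 1 (Identifiability with latent ANMs; Ng et al., 2025).** *Let the true model be an ANM satisfying Assumption 1. For any output of Algorithm 1, there is a permutation $\pi$ of $[n]$ such that:*

1. *$i\to j$ in $\mathcal G$ if and only if $\pi(i)\to\pi(j)$ in $\hat{\mathcal G}$.*
2. *Each $\hat Z_{\pi(i)}$ is a function of $Z_i$ and $Z_{\mathrm{sur}(i)}$ alone.*

The proof is in Appendix C. It shows that, after relabeling, the two DAGs have the same families, and that $\hat Z_F$ is a function of $Z_F$ for every family $F$.

**Example 1.** The chain $1\to2\to3$ has families $\{1\}$, $\{1,2\}$ and $\{2,3\}$. Thus $\hat Z_2$ is a function of $(Z_1,Z_2)$ and also of $(Z_2,Z_3)$, so it depends only on $Z_2$. Node 3 lies in just one family, and $\hat Z_3$ may depend on both $Z_2$ and $Z_3$.

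**Discussion of assumptions.** Ng et al. also state a separate second-order assumption. It concerns a subvector of $w_A$, so it follows from Assumption 1. They take $g$ to be $\mathcal C^2$, whereas $\mathcal C^1$ suffices here.

Their displayed assumptions carry the subscript $i<j$ on the block $\partial_i^2\partial_j$, although this derivative is not symmetric in $i$ and $j$. Their proof sums over both orders and treats all these derivatives as linearly independent coefficients. We have therefore listed both orders. Appendix E shows that, for a faithful ANM indexed in a causal order, the entries with $i<j$ already suffice. We make no claim about the one-sided list in other cases.

## 4 CRL with Latent Heteroscedastic Noise Models

In an HNM, Lemma 1(c) can fail when $j$ is a parent of the sink. These derivatives are added to the list, as in Assumption 3 of Ng et al.

**Assumption 2 (Sufficient changes for HNMs).** Assumption 1 holds with $\partial_i^2\partial_j$ listed for every node $i$ and each neighbor $j$ of $i$.

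**Theorem 2 (Identifiability with latent HNMs; Ng et al., 2025).** *Let the true model be an HNM satisfying Assumption 2, and run Algorithm 1 over HNMs. Then both conclusions of Theorem 1 hold.*

The proof is in Appendix D.

## 5 Conclusion

Sufficient change conditions allow one to prescribe the leading Taylor term of a combination of log densities. With this reading, the theorems of Ng et al. reduce to two rules on the zeros of a Jacobian and an induction over families. Since the argument needs only quadratic monomials and pure cubes, it may help in finding conditions that require fewer environments.

# Appendices

## A Extended Discussion of Related Works

**Nonlinear ICA.** Subtracting log densities to cancel the Jacobian determinant is standard in nonlinear independent component analysis (ICA). So is using continuity to make a pointwise zero pattern global (Hyvärinen et al., 2019).

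**Causal representation learning.** The theorems, the algorithm, the induction on sinks and the conclusion of Lemma 2(b) are due to Ng et al. (2025). The conclusion of Lemma 2(a) is Proposition 1 of Zhang et al. (2024), who also match Markov networks through a nonzero diagonal and an edge count. Draisma et al. (2013) studied the related linear problem of which matrices preserve a Gaussian graphical model. Buchholz et al. (2023) compare quadratic log-density ratios in two latent coordinate systems for linear Gaussian models.

Surrounding parents go back to Varıcı et al. (2023). Our intersection of families is a nonlinear counterpart of the intersection of row spaces in the linear algorithm of Jin and Syrgkanis (2023). Cao et al. (2026) also remove sinks recursively, in a different setting with paired samples.

**Causal discovery.** Rolland et al. (2022) used the constant second derivative at a sink to order observed variables. The closest precedent we know for our proof of Lemma 2 is Montagna (2025), who evaluates Hessian differences at the mean of Gaussian sources. There the gradient vanishes, and the second derivatives of the mixing drop out. We create such a point wherever we need one by weighting the environments, and for the cubic terms we cancel the Hessian as well.

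## B Proofs of Lemmas 1 and 2

### B.1 Proof of Lemma 1

Since $A$ is ancestral, $p_A^{(u)}$ is the product of the conditional densities of its nodes given their parents. Only the factor of $s$ involves $z_s$, so

$$\partial_s\log p_A^{(u)}(z)=-\frac{z_s-f_s^{(u)}(z_{\mathrm{pa}(s)})}{\sigma_s^{(u)}(z_{\mathrm{pa}(s)})^2}.$$

This is affine in $z_s$, with constant slope in an ANM, which gives (b) and (c). Its slope and its zero determine $\sigma_s^{(u)}$ and $f_s^{(u)}$. Hence it depends on $z_j$, $j\ne s$, exactly when one of these two functions does. As no edge is idle, (a) follows. ∎

### B.2 Proof of Lemma 2

Fix $y\in\mathbb R^k$, and put $z=v_k(y)$ and $J=Dv_k(y)$. Let $P(h)$ be either $h_ih_j$ with $i\simeq j$ in $\mathcal M_k$, or $h_i^3$ with $i$ a non-sink of $\mathcal G_k$. Let $r$ be its degree.

**Prescribing the leading term.** The only nonzero derivative of $P$ at $0$ is one of those listed in $w_{[k]}$. By Assumption 1, there are weights $c_u$ with $\sum_uc_u=0$ such that

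$$\phi=\sum_uc_u\log p_k^{(u)}$$

has the same listed derivatives at $z$ as $P$ has at $0$. An unlisted derivative of order one, two or three either involves two distinct nonadjacent nodes, or has the form $\partial_s^2\partial_t$ with $s$ a sink. It therefore vanishes for every $\log p_k^{(u)}$, by the definition of $\mathcal M_k$ or by Lemma 1(c). Taylor's theorem gives

$$\phi(z+h)=\phi(z)+P(h)+o(|h|^r).$$

**Changing coordinates.** We have $\log\hat p_k^{(u)}=\log p_k^{(u)}\circ v_k+\log|\det Dv_k|$. Since the weights sum to zero, $\hat\phi:=\sum_uc_u\log\hat p_k^{(u)}$ equals $\phi\circ v_k$. Substituting $v_k(y+h)=z+Jh+o(|h|)$ yields

$$\hat\phi(y+h)=\hat\phi(y)+P(Jh)+o(|h|^r). \tag{2}$$

The function $\hat\phi$ is three times differentiable, so $P(Jh)$ is its Taylor term of degree $r$.

**Reading off coefficients.** Let $l$ be a sink of $\hat{\mathcal G}_k$. By Lemma 1(b), $P(Jh)$ has no $h_l^3$ term. Taking $P=h_i^3$ gives $J_{il}^3=0$ for every non-sink $i$, which is (b).

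Now let $a\not\simeq b$ in $\hat{\mathcal M}_k$. Then $\partial_a\partial_b\hat\phi\equiv0$, so $P(Jh)$ has no $h_ah_b$ term. For $i\simeq j$, the choices $P=h_i^2$ and $P=h_ih_j$ give

$$J_{ia}J_{ib}=0,\qquad J_{ia}J_{jb}+J_{ib}J_{ja}=0.$$

If $J_{ia}\ne0$, the first equation gives $J_{ib}=0$, and the second then gives $J_{jb}=0$. This is (a). ∎

## C Proof of Theorem 1

Since $\det Dv(0)\ne0$, some term in the expansion of this determinant is nonzero. Relabel the true variables so that $Dv(0)$ has no zero on its diagonal. We prove the theorem with $\pi$ the identity.

Call $S\subseteq[n]$ *aligned* if $(Dv)_{ia}\equiv0$ whenever $i\in S$ and $a\notin S$. Then $Dv$ is block triangular, so its inverse has the same zero block. Thus $v(y)_S$ depends only on $y_S$, and $v^{-1}(z)_S$ depends only on $z_S$. These two maps of $\mathbb R^S$ are mutually inverse, and so

$$S\text{ aligned}\quad\Longrightarrow\quad Z_S\text{ and }\hat Z_S\text{ are related by a }\mathcal C^1\text{-diffeomorphism of }\mathbb R^S. \tag{3}$$

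*Proof of Theorem 1.* Proposition 1 below shows that, for every $k$, the family $F_k$ equals $\hat F_k$ and is aligned. Equality of the families means $\mathcal G=\hat{\mathcal G}$.

By (3), $\hat Z_i$ can depend on $Z_j$ only if $j$ lies in every family that contains $i$. These are the families of $i$ and of its children, and

$$F_i\cap\bigcap_{c:\,i\to c}F_c=\{i\}\cup\mathrm{sur}(i). \qquad\blacksquare$$

### C.1 Output of Algorithm 1

The following lemma is all we use about the algorithm.

**Lemma 3.** *For each $k\in[n]$, the output satisfies:*

*(a) Node $k$ is a sink of $\hat{\mathcal G}_k$.*

*(b) If, for all $j>k$, the DAGs $\mathcal G$ and $\hat{\mathcal G}$ have the same edges at $j$ and $\mathcal M_j=\hat{\mathcal M}_j$, then $|\hat{\mathcal M}_k|\le|\mathcal M_k|$.*

*Proof.* The case $k=1$ is trivial. The swap in round $k$ fixes every label above $k$ and every set $[j]$ with $j\ge k$. Applying it to all models chosen so far therefore keeps those choices valid. So we may assume that no swap ever occurs.

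By constraints (i) and (ii), for every $k\ge2$ and $j\ge k$ the output has the same edges at $j$ as the model of round $k$, and its network $\hat{\mathcal M}_j$ is a subgraph of that model's. This gives (a). Applied to round $k+1$ when $k<n$, it also shows that under the hypothesis of (b) the true model is feasible in round $k$. The minimum in that round is then at most $|\mathcal M_k|$, and $|\hat{\mathcal M}_k|$ is at most this minimum. ∎

### C.2 Recovery of Families

**Proposition 1.** *For each $k\in[n]$:*

- *node $k$ is a sink of $\mathcal G_k$;*
- *$\mathcal M_k=\hat{\mathcal M}_k$ and $F_k=\hat F_k$;*
- *the sets $[k-1]$ and $F_k$ are aligned.*

*Proof.* We use downward induction. Assume the statement for all $j>k$, which is no assumption when $k=n$. In both DAGs, an edge whose larger endpoint is $j>k$ points into $j$, by the hypothesis and Lemma 3(a). Hence $[k]$ is ancestral in both. Since $F_j=\hat F_j$ for $j>k$, the DAGs also have the same edges at all nodes above $k$. Lemma 3(b) gives

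$$|\hat{\mathcal M}_k|\le|\mathcal M_k|. \tag{4}$$

The set $[k]$ is aligned, so Lemma 2 applies by (3). Its matrix $J$ is the leading $k\times k$ block of $Dv$.

**The network.** At any $y\in\mathbb R^k$, invertibility gives a permutation $\rho$ of $[k]$ with $J_{i\rho(i)}(y)\ne0$ for all $i$. By Lemma 2(a), $\rho$ sends edges of $\mathcal M_k$ to edges of $\hat{\mathcal M}_k$. By (4), it is an isomorphism. At $y=0$ we may take the identity, so $\mathcal M_k=\hat{\mathcal M}_k$.

**The sink.** With $y$ and $\rho$ as above, put $s=\rho^{-1}(k)$, so that $J_{sk}(y)\ne0$. Suppose that $J_{ik}(y)\ne0$. Lemma 2(a), applied to the entries $J_{i\rho(i)}$ and $J_{ik}$, gives $\rho(i)\simeq\rho(s)$, and hence $i\simeq s$. Both $i$ and $s$ are sinks of $\mathcal G_k$ by Lemma 2(b), so $i=s$ by Lemma 1(a).

Thus column $k$ of $J$ has exactly one nonzero entry at each point. The open sets $\{y:J_{ik}(y)\ne0\}$, $i\in[k]$, are disjoint and cover the connected space $\mathbb R^k$. The one with $i=k$ contains $0$, so it is the whole space. Therefore $J_{kk}$ never vanishes, $k$ is a sink of $\mathcal G_k$, and $[k-1]$ is aligned.

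**The family.** By Lemma 1(a), both $F_k$ and $\hat F_k$ equal $\{i:i\simeq k\}$ in the common network $\mathcal M_k=\hat{\mathcal M}_k$. Let $i\in F_k$ and $J_{ia}(y)\ne0$. Then $J_{ia}(y)J_{kk}(y)\ne0$, so Lemma 2(a) gives $a\simeq k$, that is, $a\in F_k$. Hence $F_k$ is aligned. ∎

## D Proof of Theorem 2

Additivity was used once, in Appendix B.2, to show that the unlisted derivatives $\partial_s^2\partial_t$ vanish when $s$ is a sink. Under Assumption 2, such a derivative is unlisted only if $t=s$ or $t$ is not adjacent to $s$. It then vanishes by Lemma 1(b) or by the definition of the Markov network. So Lemma 2 holds for HNMs, and Appendix C applies unchanged. ∎

## E The One-Sided Index Set

This appendix is not needed for Theorems 1 and 2. Suppose that the true ANM is faithful and indexed in a causal order, and that Assumption 1 lists $\partial_i^2\partial_j$ only when $i<j$. We check that Lemma 2, and hence Theorem 1, still holds. The proof of part (a) uses only derivatives of order at most two and is unaffected.

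For (b), keep the causal indexing of the true variables, and let $\xi$ be column $l$ of $J$. Suppose that $\xi_i\ne0$ for some non-sink $i$, and take the largest such $i$. Let $c>i$ be a child of $i$ in the ancestral set under consideration. It is a neighbor of $i$ by faithfulness. Prescribing the listed derivatives to be those of $h_i^2h_c$ gives a leading term

$$P(h)=h_i^2h_c+\sum_{p\text{ non-sink}}\ \sum_{q<p}\gamma_{pq}h_p^2h_q$$

with unknown coefficients $\gamma_{pq}$. By (2) and Lemma 1(c) for the estimated ANM, the second directional derivative $D_\xi^2P$ is identically zero.

Now $D_\xi^2(h_p^2h_q)=2\xi_p^2h_q+4\xi_p\xi_qh_p$. A term of the double sum can contribute to the coefficient of $h_c$ only if $p\ge c$, and then $\xi_p=0$ by the choice of $i$. So the coefficient of $h_c$ in $D_\xi^2P$ is $2\xi_i^2\ne0$, a contradiction. ∎
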